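# Robust Markov Games against an Adversarial Opponent: Fundamental Hardness and Minimax-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a standard zero-sum Markov game, a learner can secure the Nash value with regret that does not depend on the number $B$ of opponent actions, even without seeing those actions. We show that distributional robustness destroys this property, and we quantify the cost. We work in the model of Lu, Zhong, Zhang and Blanchet, with interactive data collection, total-variation (TV) robust sets of radius $\rho$, and a vanishing minimal value. If the opponent's actions are hidden, regret is linear for every $\rho\in(0,1/4]$. If they are observed and $1/H\le\rho\le1/4$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{K/\rho,\ \sqrt{SABK/\rho^3}\Big\}\Big)$$
for every number of episodes $K$. Here $H$ is the horizon, $A$ counts the learner's actions, and $S\gtrsim\log B$ counts the states. A polynomial-time algorithm attains this rate and improves the previous bound by a factor of at least $\sqrt{SH}$. A second algorithm handles smaller radii. Together these results show that for all $\rho\in[0,1/4]$ the minimax regret is $\sqrt K+\min\{\rho K,\sqrt{\rho BK}\}$, up to logarithms and factors polynomial in $S,A,H$.

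## 1 Introduction

Robust reinforcement learning (RL) seeks a policy that performs well in every environment close to the one used for training. Lu et al. (2024) asked whether such a policy can be found by trial and error in the training environment. They proved that support shift makes this impossible in general, and that a *vanishing minimal value* removes the obstacle for TV robust sets. In their single-agent bound, a larger robust set makes learning easier.

The 2026 revision of that paper adds an opponent whom the learner does not control. With $\bar H=\min\{H,\rho^{-1}\}$, it bounds the regret against the robust Nash value by $\widetilde O(\bar HHS\sqrt{ABK})$. It notes that this rate is weaker than the single-agent one, and it gives no lower bound.

The factor $B$ matters most. A learner facing several other agents must treat their joint action as the opponent's action, so $B$ is exponential in their number. Without robustness this factor can be removed entirely (Auer et al., 2002; Tian et al., 2021; Liu et al., 2026). This leads to our question:

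> *What does robustness cost a learner who must secure the value of a game against agents it does not control?*

Our answer has three parts.

- (*Fundamental hardness.*) The learner must observe the opponent and must pay for the opponent's action space, although support shift is absent.
- (*Minimax-optimal algorithm.*) An efficient algorithm matches the lower bound in every parameter when $1/H\le\rho\le1/4$.
- (*Small robust sets.*) For smaller radii, the opponent's action space enters only through the product $\rho B$.

### 1.1 Contributions

**Fundamental hardness.** A hidden opponent forces regret $\Omega(\rho\bar H^2K)$ in a game with four states (Theorem 3.2). An observed opponent forces regret
$$\widetilde\Omega\Big(\min\Big\{\rho\bar H^2K,\ \sqrt{\rho\bar H^4SABK}\Big\}\Big)\tag{1}$$
(Theorem 3.4). The latter bound holds even when the opponent is known to play uniformly at random.

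**An efficient algorithm with sharp regret.** Algorithm 1 has regret $\widetilde O(\sqrt{\bar H^3SABK})$ for every $\rho\in[0,1)$, with no lower-order term (Theorem 4.1). It needs the minimal value to vanish only for the Nash value, whereas Lu et al. require this for every pair of policies.

**Extension to small robust sets.** For $\rho\le1/H$ we match (1) up to a factor $\sqrt H$ and an additive term free of $B$ (Theorem 5.2). So for large $B$ and $K$ the difficulty is not monotone in $\rho$. It first grows like $\sqrt\rho$, reaches its largest order at $\rho=1/H$, and then decays like $\rho^{-3/2}$.

### 1.2 Related Works

**Robust RL.** Shi et al. (2023) found that TV robustness can lower the sample complexity under a generative model. Single-agent interactive learning is studied by Lu et al. (2024), Liu et al. (2024) and He et al. (2025).

**Learning against an opponent.** Regret against the Nash value goes back to Brafman and Tennenholtz (2002) and Wei et al. (2017). For episodic games with observed actions, the bounds of Xie et al. (2020) and Tian et al. (2021) have larger powers of $S$ or $H$ than Theorem 4.1 at $\rho=0$. For hidden actions, Tian et al. (2021) obtain $K^{2/3}$ regret and Liu et al. (2026) obtain $\sqrt K$ regret.

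**Robust Markov games.** Shi et al. (2024), Farhat et al. (2025), Ghosh et al. (2026) and Wang (2026) study how *equilibrium* learning depends on the joint action space. In that problem all players follow the algorithm, so our lower bounds do not apply to it. Zhou and Wei (2026) study robust zero-sum games with function approximation. We know of no earlier lower bound that grows with $B$ for regret against the robust Nash value.

| Opponent's actions | Result | Regret, up to logarithms |
|---|---|---|
| observed | Lu et al., upper bound | $\bar HHS\sqrt{ABK}$ |
| observed | Theorem 4.1, upper bound | $\sqrt{\bar H^3SABK}$ |
| observed, $\rho\le1/H$ | Theorem 5.2, upper bound | $\sqrt{H^5S^2A^2K}+\min\{\rho H^2K,\sqrt{\rho H^5SABK}\}$ |
| observed | Theorem 3.4, lower bound | $\min\{\rho\bar H^2K,\sqrt{\rho\bar H^4SABK}\}$ |
| hidden | Theorem 3.2, lower bound | $\rho\bar H^2K$ |

**Techniques.** Our lower bound uses moment matching, as in the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). The analysis of Algorithm 1 adapts the monotone bonus of Zhang et al. (2021) and the union bound over update schedules of Zhang et al. (2024). Algorithm 2 uses defensive forecasting (Vovk et al., 2005) and an inverse-occupancy bonus in the spirit of Foster et al. (2021). Appel and Kosoy (2025) earlier used a betting market to learn partially specified environments.

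### 1.3 Notations

For a measure $p$ we write $pV=\sum_sp(s)V(s)$, and $\mathbb V_p[V]$ is the variance under a distribution $p$. We write $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. We set $\bar H=H$ when $\rho=0$, and
$$D=HSAB,\qquad \iota=10\log(2SABHK).$$
The letter $c$ denotes positive absolute constants. The symbol $\lesssim$ hides such constants, and a tilde on $O,\Omega,\Theta$ also hides powers of $\iota$.

## 2 Preliminaries

### 2.1 Robust Markov Games

A game has states $\mathcal S$, action sets $\mathcal A$ and $\mathcal B$, horizon $H$, and a fixed initial state $s_1$. We write $z=(s,a,b)$ and call $(h,z)$ a *cell*. Each cell has a known reward $R_h(z)\in[0,1]$ and an unknown nominal transition law $P_h(z)\in\Delta(\mathcal S)$.

For Markov policies $\pi,\nu$ and a radius $\rho\in[0,1)$, the robust value is given by $V^{\pi,\nu}_{H+1}=0$ and
$$V_h^{\pi,\nu}(s)=\mathbb E_{a\sim\pi_h(s),\,b\sim\nu_h(s)}\Big[R_h(z)+\min_{p:\,D_{\rm TV}(p,P_h(z))\le\rho}pV^{\pi,\nu}_{h+1}\Big].$$
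The robust Nash value $V^\star$ obeys the same recursion with a max–min over mixed actions at each state. It equals $\max_\pi\min_\nu V^{\pi,\nu}$ (Lu et al., 2024, Section 6). Let $\pi^\star$ collect the state-wise maximin strategies.

**Assumption 2.1 (Vanishing minimal value).** $\min_sV_1^\star(s)=0$.

This holds whenever there is an absorbing *fail state* with zero reward. For $V\ge0$, define the trimmed expectation
$$\sigma(p,V)=\min\{\tilde pV:\ 0\le\tilde p\le p,\ \tilde p(\mathcal S)=1-\rho\}.\tag{2}$$
Define $W^{\pi,\nu}$ and $W^\star$ by the recursions above, with $\sigma$ in place of the minimum over the TV ball.

**Proposition 2.2 (Trimmed representation).** *The minimum of $p'V$ over the TV ball around $p$ is $\sigma(p,V)+\rho\min V$. Moreover,*
$$\sigma(p,V)=\int_0^\infty\big(p(V>t)-\rho\big)_+\,dt=\max_{\eta\ge0}\big\{p(V\wedge\eta)-\rho\eta\big\},\tag{3}$$
*and the maximum is attained at a value of $V$. We always have $W^{\pi,\nu}\le V^{\pi,\nu}$. Under Assumption 2.1, $W^\star=V^\star\le\bar H$.*

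*Proof.* This restates the duality used by Lu et al. See Appendix A. ∎

### 2.2 Interactive Data Collection against an Opponent

In episode $k$, the learner and the opponent simultaneously choose Markov policies $\pi^k$ and $\nu^k$. Both may randomize and use the past, and the opponent may know the game. The episode is played under $P$. Unless stated otherwise, the learner sees all states and both players' actions. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1)-V_1^{\pi^k,\nu^k}(s_1)\Big).$$
The *minimax regret* $\mathfrak R$ is the infimum over algorithms of the supremum of $\mathbb E[\mathrm{Regret}(K)]$. The supremum ranges over all opponents and all games that have parameters $(S,A,B,H,\rho)$ and satisfy Assumption 2.1.

## 3 A Hardness Result: The Opponent Cannot Be Ignored

Throughout this section, $H\ge3$ and $\rho\in(0,1/4]$. Put
$$L=\big\lfloor\min\{(H-1)/2,\ 1/(4\rho)\}\big\rfloor,$$
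so that $L\ge\bar H/8$ and $\rho L\le1/4$.

**Example 3.1 (A hidden opponent).** The states are *main*, *side*, *good* and *fail*. The last two are absorbing, and play starts at main. The only reward is $1$ at good, in steps $L+2,\dots,2L+1$. Let $\mathcal A=\{0,1\}$ and $\mathcal B=\{-1,1\}$. The two games are indexed by $a^\star\in\mathcal A$.

- In steps $1,\dots,L$, main moves to side with probability $\rho$ and otherwise stays. Side stays.
- At step $L+1$, main and side move to good or fail. The probability of good is $1/2+b/4$ at side under the action $1-a^\star$, and $1/2$ in all other cases.
- In later steps, main and side move to fail.

**Theorem 3.2 (Hidden opponent).** *If the opponent's actions are hidden, every algorithm has $\mathbb E[\mathrm{Regret}(K)]\ge c\rho\bar H^2K$ in one of these two games, against some opponent.*

*Proof.* See Appendix B.1. ∎

The opponent tosses a coin before each episode. The risky action then wins as often as it loses, and its outcomes look exactly like those of the safe action. In a standard game the wins and losses cancel. Here nature deletes the side branch in winning episodes and keeps it in losing ones.

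**Remark 3.3.** The same example gives linear regret when the TV ball is centered at the kernel averaged over the opponent's policy, as in Shi et al. (2024). A variant works for Kullback–Leibler (KL) and $\chi^2$ balls. Appendix B.1 verifies both claims.

Observing the opponent restores learnability, at the following price.

**Theorem 3.4 (Observed opponent).** *Let $A\ge2$, $M=\lceil\log_2(18B)\rceil$ and $S\ge2M+4$. For every $K$,*
$$\mathfrak R\ \ge\ \frac c{M^2}\min\Big\{\rho\bar H^2K,\ \sqrt{\rho\bar H^4SABK}\Big\}.$$
*This holds for games with a fail state and an opponent who always plays uniformly at random.*

*Proof.* See Appendix B.2. ∎

A standard learner can pool its observations over the opponent's actions because expectation is linear in the kernel. The trimmed expectation is not. In the hard games, one action beats all the others by the same margin against every $b$. Yet it looks like the others until some pair $(a,b)$ has been sampled many times at one state. The learner cannot choose $b$, so it must wait for these repetitions, and it must do so for each action in turn.

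## 4 An Efficient Algorithm and Sharp Analysis

### 4.1 Algorithm Design

**Transition estimation.** Suppose a cell was visited $N\ge1$ times before episode $k$. Put $n=2^{\lfloor\log_2N\rfloor}$, and let $\widehat P$ be the empirical law of its first $n$ successors.

**Optimistic robust planning.** Fix $\tau\in(0,1/(12H)]$. Starting from $\overline V^k_{H+1}=0$, compute
$$\overline Q_h^k(z)=\Big(R_h(z)+\sigma\big(\widehat P,\overline V^k_{h+1}\big)+\tau\,\mathbb V_{\widehat P}\big[\overline V^k_{h+1}\big]+\frac{\iota}{\tau n}\Big)\wedge(H-h+1),\tag{4}$$
$$\overline V_h^k(s)=\max_{q\in\Delta(\mathcal A)}\min_b\sum_aq(a)\overline Q^k_h(s,a,b).\tag{5}$$
An unvisited cell has $\overline Q^k_h(z)=H-h+1$. Let $\bar\pi_h^k(s)$ be a maximizer in (5).

**Algorithm 1 (Lazy robust value iteration).**

1. If $\rho>0$ and $H>\lceil\rho^{-1}\log(eK)\rceil$, replace $H$ by this number and act arbitrarily in later steps.
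2. Set $\tau=(12H)^{-1}\min\{1,\sqrt{D/K}\}$.
3. In each episode $k$, compute (4)–(5), play $\bar\pi^k$, and record the transitions.

Each episode requires at most $SH$ linear programs.

### 4.2 Theoretical Guarantees

**Theorem 4.1 (Regret of Algorithm 1).** *Under Assumption 2.1, for every $\rho\in[0,1)$, every $K$ and every opponent,*
$$\mathbb E[\mathrm{Regret}(K)]\le\widetilde O\Big(\min\Big\{\bar HK,\ \sqrt{\bar H^3SABK}\Big\}\Big).$$

*Proof.* See Appendix C. ∎

The difficulty is that $\overline V^k$ need not converge to $V^\star$, since the opponent may never reveal its best actions. The usual comparison with $V^\star$ is therefore unavailable, and concentration over all value functions costs $\sqrt S$. However, the players influence $\overline V^k$ only through the times at which sample sizes double. These times carry $\widetilde O(D)$ bits in total, which is a polylogarithmic number per cell.

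Since $\rho\bar H=1$ when $\rho\ge1/H$, Theorems 3.4 and 4.1 give the following.

**Corollary 4.2 (Minimax regret).** *Under the conditions of Theorem 3.4, for $1/H\le\rho\le1/4$ and every $K$,*
$$\mathfrak R=\widetilde\Theta\Big(\min\Big\{K/\rho,\ \sqrt{SABK/\rho^3}\Big\}\Big).$$

## 5 Extension: Small Robust Sets

As $\rho\to0$, the lower bound (1) vanishes while Theorem 4.1 keeps the factor $\sqrt B$. We now show that the lower bound has the right dependence on $\rho$ and $B$.

The robust value of an episode is never observed, so we first construct an observable *score* that nearly lower bounds it. We then maximize the score under a forecast of the episode. The forecast need not be accurate. It only has to pass a family of tests whose number does not depend on $B$.

### 5.1 Algorithm Design

Fix an episode, drop the index $k$, and compute $\overline Q,\overline V,\bar\pi$ by (4)–(5). Let $\gamma\in[1/K,1]$, and put
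$$\kappa=12\tau H^2,\qquad\psi_h(s,s')=6\tau\big(\overline V_{h+1}(s')^2-\overline V_h(s)^2+2H\big).$$
By telescoping, along every path and for every $h$,
$$\sum_{i=h}^H\psi_i(s_i,s_{i+1})\le\kappa.\tag{6}$$

**Modes and scores.** Let $\mathcal Q$ be the set of distributions on $\mathcal A$ whose entries are positive multiples of $1/(AK)$. Every distribution is within TV distance $1/K$ of $\mathcal Q$.

At each step the learner draws a *mode* from $\mathcal Q\cup\{\mathrm{safe}\}$, using a Markov *mode policy*. In mode $q$ it samples $a\sim q$. In the safe mode it samples from the point of $\mathcal Q$ nearest to $\bar\pi_h(s)$. The resulting Markov policy $\pi$ has all entries at least $1/(AK)$.

Call $b$ *generous* for $q$ at $(h,s)$ if $\sum_aq(a)\overline Q_h(s,a,b)>\overline V_h(s)+2\kappa$. Given thresholds $\eta_h(z)\in[0,H]$, the score of a step is
$$g_h=\begin{cases}-\psi_h(s,s')&\text{in the safe mode},\\ \kappa&\text{in mode $q$, if $b$ is generous for $q$},\\ R_h(z)+\big(\overline V_{h+1}(s')\wedge\eta_h(z)\big)-\rho\eta_h(z)-\overline V_h(s)&\text{otherwise.}\end{cases}$$

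**Hypotheses.** A hypothesis $\theta\in\Theta$ specifies, for each $(h,s)$, a strategy $\pi_h^\theta(s)\in\mathcal Q$ and a value $V^\theta_h(s)\in[0,H]$ that is a multiple of $1/K$. Set $V^\theta_{H+1}=0$. Then $\log(|\Theta|+1)\le SAH\iota$.

Let $\eta^\theta_h(z)\in[0,H]$ attain the maximum in (3) for $\sigma(\widehat P,V^\theta_{h+1})$, and put
$$e_h(z)=H\min\big\{1,\sqrt{2\rho\iota/n}+2\iota/n\big\}+2H/K.$$
At an unvisited cell, take $\eta^\theta_h(z)=0$ and read the minimum as $1$. Set $\zeta^\theta_h=0$ if $b$ is generous for $\pi_h^\theta(s)$. Otherwise set
$$\zeta_h^\theta=R_h(z)+\big(V^\theta_{h+1}(s')\wedge\eta^\theta_h(z)\big)-\rho\eta_h^\theta(z)+e_h(z)-V^\theta_h(s).$$

**Forecasts and tests.** A *configuration* consists of a mode policy, thresholds $\eta$, a forecast Markov opponent policy $\nu^\circ$, and a forecast kernel $P^\circ$. Write $\mathbb E^\circ$ for expectation over an episode generated by the configuration, and $\mu_h$ for the law of $s_h$ in that episode.

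Obtain $\widetilde P^\circ_h(z)$ from $P_h^\circ(z)$ by deleting mass $\rho$, starting from the largest values of $\overline V_{h+1}$ and breaking ties in a fixed order. Let $d^\theta_1$ be the point mass at $s_1$, and let
$$d^\theta_{h+1}=\sum_{s,a}\ \sum_{b\text{ not generous for }\pi^\theta_h(s)}d_h^\theta(s)\,\pi_h^\theta(a|s)\,\nu_h^\circ(b|s)\,\widetilde P^\circ_h(s,a,b).$$
With $\chi_h^\theta(s)=\sum_a\pi_h^\theta(a|s)/\pi_h(a|s)\ge1$, define
$$\lambda_h^\theta(s,a)=\frac{d_h^\theta(s)}{\mu_h(s)+\gamma\chi^\theta_h(s)}\cdot\frac{\pi_h^\theta(a|s)}{\pi_h(a|s)},\qquad\beta_h(s,a)=\frac{\gamma}{(\mu_h(s)+\gamma)\,\pi_h(a|s)}.$$
The tests are the following functions of a trajectory, indexed by $\Theta\cup\{0\}$:
$$X^\theta=\sum_h\Big(\lambda^\theta_h\zeta^\theta_h+\gamma H(\lambda^\theta_h)^2\Big),\qquad X^0=-\sum_h(g_h+e_h).$$

**Lemma 5.1 (A self-consistent configuration).** *For any nonnegative weights $w$ on $\Theta\cup\{0\}$, some configuration has the following properties. In (F2) and (F3), the summands are held fixed at those defined by the configuration.*

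- **(F1)** *Each $\eta_h(z)$ attains the maximum in (3) for $\sigma(P_h^\circ(z),\overline V_{h+1})$.*
- **(F2)** *Under the forecast, the mode policy maximizes the expectation of $\sum_h(g_h+e_h+7H\beta_h)$ among all mode policies, including history-dependent ones.*
- **(F3)** *Under the mode policy, the forecast maximizes the expectation of $\sum_\theta w(\theta)X^\theta$ among all Markov opponent policies and kernels.*

*Proof.* See Appendix D.1. ∎

**Algorithm 2 (Robust planning with tested forecasts).** Set $w\equiv1$ and $\epsilon=\gamma/(72H^2)$. In each episode:

1. Compute (4)–(5) and a configuration as in Lemma 5.1.
2. Play its mode policy and record the trajectory.
3. For each $\theta\in\Theta\cup\{0\}$, multiply $w(\theta)$ by $1+\epsilon Z^\theta$, where $Z^\theta=X^\theta-\mathbb E^\circ X^\theta$.

### 5.2 Theoretical Guarantees

**Theorem 5.2 (Small radii).** *For $\rho\le1/H$ and every $K$,*
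$$\mathfrak R\le\widetilde O\Big(\sqrt{H^5S^2A^2K}+\min\Big\{\rho H^2K,\ \sqrt{\rho H^5SABK}\Big\}\Big).$$
*The bound with $\rho H^2K$ is also attainable when the opponent's actions are hidden and the rewards are observed.*

*Proof.* See Appendix D.3. ∎

Together with the trivial bound $\bar HK$, the last statement shows that the slope in Theorem 3.2 has the right order.

**Corollary 5.3 (All radii).** *Let $H\ge3$, $\rho\in[0,1/4]$, and let $S,A$ be as in Theorem 3.4. Up to logarithms and factors polynomial in $S,A,H$,*
$$\mathfrak R\asymp\sqrt K+\min\big\{\rho K,\sqrt{\rho BK}\big\}.$$

*Proof.* Theorems 3.4, 4.1 and 5.2 give everything except $\mathfrak R\gtrsim\sqrt K$. For that bound, let each action at step $1$ lead to a unit reward with an unknown probability $p\in[1/4,3/4]$, and to a fail state otherwise. Its robust value is $p-\rho$, so the Bernoulli bandit lower bound applies (Auer et al., 2002). ∎

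## 6 Conclusions and Discussions

Against other agents, robustness has a cost that is unrelated to support shift. Nature can remove the learner's lucky outcomes, and robust values cannot be estimated by pooling over the opponent's actions. We determined this cost up to logarithms for $1/H\le\rho\le1/4$, and its dependence on $\rho$, $B$ and $K$ for all smaller radii.

Three points remain open for $\rho<1/H$. The terms involving $B$ differ by a factor of at most $\sqrt H$. The term free of $B$ is not optimized. Finally, Algorithm 2 uses exponentially many tests and a fixed point, so it is not computationally efficient.

## Appendix A. Proofs for Properties of TV Robust Sets

**Proof of Proposition 2.2.** The minimum in (2) deletes mass $\rho$ from the largest values of $V$. The event $\{V>t\}$ retains mass $(p(V>t)-\rho)_+$, which gives the first equality in (3). Next,
$$p(V\wedge\eta)-\rho\eta=\int_0^\eta\big(p(V>t)-\rho\big)\,dt.\tag{7}$$
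The integrand is nonincreasing and changes only at values of $V$. It is positive below $\min V$ and nonpositive from $\max V$ on. This gives the second equality and the claim about the maximizer.

A distribution lies in the TV ball exactly when it dominates some $\tilde p$ allowed in (2). Its remaining mass $\rho$ is best placed on a minimizer of $V$. This proves the first claim, and $W^{\pi,\nu}\le V^{\pi,\nu}$ follows by induction.

Since $\min V_h^\star\ge\min V^\star_{h+1}\ge0$, Assumption 2.1 makes all these minima zero. Hence $V^\star=W^\star\le\sum_{i=0}^{H-1}(1-\rho)^i\le\bar H$. ∎

Given nonnegative functions $\overline V_h$ with $\overline V_{H+1}=0$, define
$$T_h(z)=R_h(z)+\sigma\big(P_h(z),\overline V_{h+1}\big),\qquad\xi_h(s,q,b)=\sum_aq(a)T_h(s,a,b)-\overline V_h(s).$$

**Lemma A.1 (Value decomposition).** *Fix $\pi,\nu$, and let $d_h$ be the nominal law of $s_h$. There are measures $0\le\tilde d_h\le d_h$ of mass $(1-\rho)^{h-1}$ such that*
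$$W_1^{\pi,\nu}(s_1)\ge\overline V_1(s_1)+\sum_{h,s}\tilde d_h(s)\,\mathbb E_{b\sim\nu_h(s)}\big[\xi_h(s,\pi_h(s),b)\big].$$

*Proof.* Let $\widetilde P_h(z)$ attain (2) for $W^{\pi,\nu}_{h+1}$. Then
$$\sigma\big(P_h(z),W^{\pi,\nu}_{h+1}\big)-\sigma\big(P_h(z),\overline V_{h+1}\big)\ge\widetilde P_h(z)\big(W^{\pi,\nu}_{h+1}-\overline V_{h+1}\big).$$
Iterate over $h$, and take $\tilde d_h$ to be the occupancy under $(\widetilde P,\pi,\nu)$. ∎

## Appendix B. Proofs for Hardness Results

All games in this appendix have a fail state, so their TV-robust values are computed with $\sigma$. Let $\omega_h$ be the robust value at step $h$ of an absorbing state that pays $1$ in steps $L+2,\dots,2L+1$. Then
$$\omega_h=(1-\rho)\omega_{h+1}\quad(h\le L+1),\qquad\omega_h\ge L(1-\rho)^{2L}\ge L/2\quad(h\le L+2).$$

### B.1 Proof of Theorem 3.2 and Remark 3.3

Before each episode the opponent draws $b$ uniformly and plays the pure policy $b$. At step $L+1$, main has value $y=(1/2-\rho)\omega_{L+2}$. Side has value $x=y+b\alpha\omega_{L+2}/4$, where $\alpha$ is the probability that the learner plays $1-a^\star$ there.

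Divide the values at each step $h\le L+1$ by $(1-\rho)^{L+1-h}$. Side then has value $x$ at every such step. Let $m_h$ be the value of main, so that $m_{L+1}=y$.

If $x\ge m_{h+1}$, nature deletes the side branch and $m_h=m_{h+1}$. Otherwise it deletes mass from main, and $(1-\rho)m_h=\rho x+(1-2\rho)m_{h+1}$. Solving this recursion gives
$$V_1^{\pi,\nu}(s_1)=(1-\rho)^L\big(y-r\,(y-x)_+\big),\qquad r=1-\Big(1-\frac{\rho}{1-\rho}\Big)^L\ge\frac{\rho L}2.$$
The Nash value is therefore $(1-\rho)^Ly$. Averaged over $b$, the regret of the episode is at least $c\rho L^2\alpha$.

The law of the learner's observations does not depend on $a^\star$. So $\mathbb E\sum_k\alpha_k\ge K/2$ in one of the two games, which proves the theorem. ∎

For the model with averaged centers, the pure opponent policies give the same values as above. The Nash value is also unchanged, because the kernel of $a^\star$ does not depend on $b$.

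For a KL or $\chi^2$ ball of positive radius, take $H=3$ and $L=1$. Give side a probability $r>0$ small enough that nature can delete it. Let $f(p)$ be the worst-case probability of good when its nominal probability is $p$. This function is convex, has $f(0)=0$, and is positive near $1$.

Choose $p\in(1/2,1)$ with $f(p)>0$, and replace $1/2$ and $1/2+b/4$ by $p$ and $p+b(1-p)/2$. Then $f(p-(1-p)/2)<f(p)=y$. The initial value equals $y$ when $x\ge y$, and it is at most $y-r(y-x)$ otherwise. The same argument gives linear regret.

### B.2 Proof of Theorem 3.4

**Step 1: the games.** There is a fail state $s_f$, and there are absorbing states $y_0,\dots,y_M$. The remaining $S_0=S-M-2\ge S/2$ states are *contexts*, and $s_1$ is one of them. State $y_i$ pays $v_i=\frac12+\frac i{2M}$ in steps $L+2,\dots,2L+1$. All other rewards are zero. Put
$$N=\max\Big\{M,\Big\lceil\frac{72K}{S_0AB}\Big\rceil\Big\},\qquad\delta=\min\Big\{\frac\rho6,\sqrt{\frac{M\rho}{305N}}\Big\},\qquad\alpha=\frac\delta M,\qquad\Delta=\frac{\delta}{8M^2}.$$

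For $j\in\{0,\dots,2M-1\}$, let $r_j=\alpha j(j+2)/(4M)\le\delta$. The distribution $p_j$ spreads mass $1-2\rho$ uniformly over the contexts, and
$$p_j(s_f)=\frac\rho2+r_j,\qquad p_j(y_0)=\frac\rho2-\alpha j-r_j,$$
$$p_j(y_i)=2\alpha\quad(0<i<M),\qquad p_j(y_M)=\rho+\alpha(j-2M+2).$$
These masses are nonnegative and sum to $2\rho$.

At step $1$, each context moves to a uniform context. After step $L+1$, contexts move to $s_f$. For each step $h\in\{2,\dots,L+1\}$ and context $x$, draw $a^\star_{h,x}$ uniformly from $\mathcal A$. Each cell $(h,x,a,b)$ receives the kernel $p_j$, where $j$ is drawn from $\mathrm{Bin}(2M-1,1/2)$ conditioned on its parity. The parity is odd if $a=a^\star_{h,x}$ and even otherwise. All draws are independent and are made once, before learning starts.

**Step 2: values depend only on parity.** Suppose that $V(s_f)=0$ and $V(y_i)=v_i$. Suppose also that on the contexts $V$ lies in $[0,1/2]$ and has average $m$.

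For $t<1/2$ we have $p_j(V>t)\ge3\rho/2-r_j\ge\rho$. So this range contributes $\rho/4-r_j/2+(1-2\rho)m$ to the integral in (3). For $t\in[v_i,v_{i+1})$ we have $p_j(V>t)=\rho+\alpha(j-2i)$. These ranges contribute
$$\frac\alpha{2M}\sum_{i=0}^{M-1}(j-2i)_+=\frac\alpha{2M}\cdot\frac{j(j+2)+\mathbf 1\{j\text{ odd}\}}4=\frac{r_j}2+\Delta\mathbf 1\{j\text{ odd}\}.$$
Therefore
$$\sigma(p_j,V)=\rho/4+(1-2\rho)m+\Delta\mathbf 1\{j\text{ odd}\}\ \le\ (1-\rho)/2.\tag{8}$$

By backward induction, context values at step $h$ are at most $\omega_h/2$ under every pair of policies. So (8) applies to $V_{h+1}^{\pi,\nu}/\omega_{h+1}$ for $2\le h\le L+1$. In particular the values do not depend on $\nu$, and always playing $a^\star_{h,x}$ is optimal.

The value at $s_1$ is at most $1-\rho$ times the average context value at step $2$, with equality for the optimal policy. Unrolling (8), with $(1-2\rho)^L\ge1/2$ and $\omega_{h+1}\ge L/2$, gives
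$$V_1^\star(s_1)-V_1^{\pi,\nu}(s_1)\ge\frac{\Delta L}{8S_0}\sum_{h=2}^{L+1}\sum_x\big(1-\pi_h(a^\star_{h,x}|x)\big).\tag{9}$$

**Step 3: $N$ samples do not reveal the parity.** Let $f_j=p_j/p_0-1$. The laws $p_j$ and $p_0$ differ only at $s_f,y_0,y_M$, by at most $\delta,3\delta,2\delta$ respectively. Each of these states has $p_0$-mass at least $\rho/2$. Hence
$$p_0(f_j^2)\le28\delta^2/\rho\le M/(4eN).$$

The density of $p_j^{\otimes N}$ with respect to $p_0^{\otimes N}$ is $\sum_{I\subseteq[N]}\prod_{i\in I}f_j(s_i)$. Terms with different $I$ are orthogonal, also after averaging over $j$.

If $|I|<M$, the term is a polynomial in $j$ of degree at most $2M-2$. Its averages over odd and even $j$ agree, because $\sum_j(-1)^j\binom{2M-1}{j}j^\ell=0$ for $\ell\le2M-2$. By Cauchy–Schwarz, the TV distance between the odd and even mixtures of $p_j^{\otimes N}$ is at most
$$\Big(\sum_{\ell\ge M}\binom N\ell\Big(\frac M{4eN}\Big)^\ell\Big)^{1/2}\le\Big(\sum_{\ell\ge M}4^{-\ell}\Big)^{1/2}\le2^{1-M}.\tag{10}$$

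**Step 4: the learner misses the best action.** Fix $(h,x)$. Let $\mathbb P_a$ be the law of the interaction given $a^\star_{h,x}=a$. Let $\mathbb P_\varnothing$ be the law when all actions at $(h,x)$ have even parity. Let $n_a$ count the plays of $a$ at $(h,x)$, and put
$$G_a=\Big\{n_a\le BN/6,\quad\sum_k\pi_h^k(a|x)\le K/2\Big\}.$$

We have $\sum_a\mathbb E_\varnothing n_a\le K/S_0\le ABN/72$. At most one action violates the second condition of $G_a$. By Markov's inequality,
$$\frac1A\sum_a\mathbb P_\varnothing(G_a)\ge1-\frac1{12}-\frac12=\frac5{12}.$$

To couple $\mathbb P_a$ with $\mathbb P_\varnothing$, draw in advance the opponent's actions on the successive plays of $a$ at $(h,x)$. They are independent and uniform. Some $b$ occurs at least $N$ times among the first $\lfloor BN/6\rfloor$ of them with probability at most $B(e/6)^N\le B2^{-M}$.

By (10), the first $N$ successors of all the cells $(h,x,a,b)$ can be made to agree under the two laws, except with probability $B2^{1-M}$. Share all other randomness. Outside these two exceptional events, the runs coincide as long as $n_a\le BN/6$. Hence
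$$\mathbb P_a(G_a)\ge\mathbb P_\varnothing(G_a)-3B2^{-M}\ge\mathbb P_\varnothing(G_a)-1/6.$$

It follows that $\mathbb E\sum_k(1-\pi_h^k(a^\star_{h,x}|x))\ge K/8$. By (9), the expected regret averaged over the games is at least $\Delta L^2K/64$. Finally, $\delta\gtrsim\min\{\rho,\sqrt{\rho SAB/K}\}$ and $L\ge\bar H/8$. ∎

## Appendix C. Proofs for the Analysis of Algorithm 1

Draw $K$ independent successors for each cell in advance, and reveal the $i$th at the cell's $i$th visit. We use two inequalities for $n$ independent samples of a function $f\in[0,H]$.

- By Bernstein's inequality, each one-sided deviation of $\widehat Pf$ from $Pf$ exceeds $\sqrt{2\mathbb V_P[f]y/n}+Hy/(3n)$ with probability at most $e^{-y}$.
- By Audibert et al. (2009, Theorem 1), $|\widehat Pf-Pf|\le\sqrt{2\mathbb V_{\widehat P}[f]y/n}+3Hy/n$ with probability at least $1-3e^{-y}$.

### C.1 Key Lemmas

The three lemmas below hold however the players choose their actions. We reuse them for Algorithm 2.

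**Lemma C.1 (Optimism).** *With probability at least $1-3DKe^{-\iota}$, we have $W_h^\star\le\overline V^k_h$ for all $h,k$.*

*Proof.* In a given cell, let $\eta$ attain the maximum in (3) for $\sigma(P,W^\star_{h+1})$. Put $F(f)=\widehat Pf+\tau\mathbb V_{\widehat P}[f]$. The second inequality above and $\tau H\le1/12$ give
$$P(W^\star_{h+1}\wedge\eta)\le F(W^\star_{h+1}\wedge\eta)+\iota/(\tau n).$$
This holds for all cells and all $n$ with the stated probability.

The function $F$ is nondecreasing on $[0,H]^{\mathcal S}$, since its partial derivatives are $\widehat P(s)\big(1+2\tau(f(s)-\widehat Pf)\big)\ge0$. Truncation does not increase variance. So if $W^\star_{h+1}\le\overline V^k_{h+1}$, then
$$\sigma(P,W^\star_{h+1})\le F\big(\overline V^k_{h+1}\wedge\eta\big)-\rho\eta+\frac\iota{\tau n}\le\sigma\big(\widehat P,\overline V^k_{h+1}\big)+\tau\mathbb V_{\widehat P}\big[\overline V^k_{h+1}\big]+\frac\iota{\tau n}.$$
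Backward induction through (4)–(5) finishes the proof. ∎

Define $T^k$ and $\xi^k$ from $\overline V^k$ as in Appendix A, and put
$$v_h^k(z)=\mathbb V_{P_h(z)}\big[\overline V^k_{h+1}\big],\qquad u_h^k(z)=\Big(\big|\overline Q_h^k(z)-T_h^k(z)\big|-3\tau v_h^k(z)\Big)_+.$$

**Lemma C.2 (Total estimation error).** *Let $z_h^k$ be the triple visited at step $h$ of episode $k$. Then $\mathbb E\sum_{k,h}u_h^k(z_h^k)\lesssim D\iota^3/\tau$.*

*Proof.* Fix a cell, a sample size $n$, and a function $V\in[0,H]^{\mathcal S}$. Put
$$\mathrm{err}_n(V)=|\sigma(\widehat P,V)-\sigma(P,V)|+\tau\mathbb V_{\widehat P}[V].$$
Apply Bernstein's inequality to the at most $S$ functions $V\wedge\eta$ needed in (3). This bounds the first term by $\tau\mathbb V_P[V]+y/(\tau n)$. Apply it also to $(V-PV)^2\in[0,H^2]$, which gives $\mathbb V_{\widehat P}[V]\le2\mathbb V_P[V]+H^2y/n$. Thus
$$\mathbb P\Big(\mathrm{err}_n(V)>3\tau\mathbb V_P[V]+\frac{2y}{\tau n}\Big)\le(2S+1)e^{-y}.\tag{11}$$

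Let $J=\lfloor\log_2K\rfloor+1$. A *schedule* $\mathsf s$ specifies, for each cell and each of the $J$ possible sample sizes, the first episode in which that size is available, or that it never is. There are at most $(K+1)^{DJ}$ schedules.

For a fixed schedule, (4)–(5) define functions $\overline V_h^{k,\mathsf s}$ that depend only on the samples of steps $h,\dots,H$. For each cell put
$$Y^{\mathsf s}_{h,z}=\max_{k,n}\ \frac{\tau n}2\Big(\mathrm{err}_n\big(\overline V^{k,\mathsf s}_{h+1}\big)-3\tau\mathbb V_{P_h(z)}\big[\overline V^{k,\mathsf s}_{h+1}\big]\Big)_+.$$

Given the samples of the steps after $h$, these variables are independent over $z$. By (11), each exceeds $y$ with conditional probability at most $(2S+1)KJe^{-y}\le e^{\iota-y}$. So the conditional mean of $\exp(Y^{\mathsf s}_{h,z}/2)$ is at most $2e^{\iota/2}$. Integrating out the samples of steps $1,2,\dots,H$ in that order gives
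$$\mathbb E\exp\Big(\frac12\sum_{h,z}Y^{\mathsf s}_{h,z}\Big)\le\big(2e^{\iota/2}\big)^D.$$
Summing over schedules and applying Jensen's inequality yields
$$\mathbb E\max_{\mathsf s}\sum_{h,z}Y^{\mathsf s}_{h,z}\le2DJ\log(K+1)+D(\iota+2)\lesssim D\iota^2.$$

Now let $\mathsf s$ be the realized schedule. Since $T_h^k\le H-h+1$, the truncation in (4) cannot increase $|\overline Q_h^k-T_h^k|$. A visit that uses sample size $n$ therefore has $u_h^k\le(2Y^{\mathsf s}_{h,z}+\iota)/(\tau n)$. Each size $n$ is used in at most $n$ visits, and the first visit has $u_h^k\le H\le1/\tau$. The total is at most $\tau^{-1}\sum_{h,z}\big(1+J(2Y^{\mathsf s}_{h,z}+\iota)\big)$. ∎

**Lemma C.3 (Cost of the optimistic strategy).** *Fix an episode and $(h,s,b)$. If $q$ is within TV distance $1/K$ of $\bar\pi_h(s)$, then*
$$\xi_h(s,q,b)_-\le\mathbb E\big[\psi_h(s,s')+2u_h(z)\big]+2H/K,$$
*where $a\sim q$, $s'\sim P_h(z)$, and $\psi_h$ is defined in Section 5.1.*

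*Proof.* Write $\xi=\xi_h(s,q,b)$. By (5) and the definition of $u_h$,
$$\xi_-\le3\tau\,\mathbb Ev_h+\mathbb Eu_h+H/K.$$
Put $x=\mathbb E\overline V_{h+1}(s')$. Since $\sigma(p,V)\le pV$ and $R_h\le1$, we have $x-\overline V_h(s)\ge-1-\xi_-$. Also $x^2\ge\overline V_h(s)^2+2\overline V_h(s)(x-\overline V_h(s))$. By Jensen's inequality,
$$\mathbb Ev_h\le\mathbb E\overline V_{h+1}(s')^2-x^2\le\mathbb E\overline V_{h+1}(s')^2-\overline V_h(s)^2+2H(1+\xi_-).$$
Hence $\xi_-\le\frac12\mathbb E\psi_h+6\tau H\xi_-+\mathbb Eu_h+H/K$. The claim follows because $6\tau H\le1/2$. ∎

### C.2 Proof of Theorem 4.1

By Proposition 2.2, the regret is at most $\bar HK$, and it is at most the regret computed with $W$.

If step 1 of the algorithm shortens the horizon to $H'$, no value $W^{\pi,\nu}$ increases. Since $\sigma$ is $(1-\rho)$-Lipschitz in the supremum norm, $W_1^\star$ decreases by at most $(1-\rho)^{H'}/\rho\le\bar H/K$. The working horizon is always at most $2\bar H\log(eK)$. It therefore suffices to prove the bound $\widetilde O(H\sqrt{DK})$ for the working horizon $H$.

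Let $\mathbb E_k$ denote expectation given the past and $\nu^k$. Lemma A.1, Lemma C.3 and (6) give
$$\overline V_1^k(s_1)-W_1^{\bar\pi^k,\nu^k}(s_1)\le12\tau H^2+2\,\mathbb E_k\sum_hu_h^k(z_h^k)+2H^2/K.$$
By Lemmas C.1 and C.2, the expected regret is $O(\tau H^2K+D\iota^3/\tau)$. For $K\ge D$ this is $O(H\sqrt{DK}\,\iota^3)$. For $K<D$ the regret is at most $HK\le H\sqrt{DK}$. ∎

## Appendix D. Proofs for the Extension

### D.1 Proof of Lemma 5.1

The configurations form a product of simplices and intervals. Since $\pi_h(a|s)\ge1/(AK)$ and $\gamma>0$, every summand in (F2) and (F3) is continuous in the configuration.

With the summands fixed, (F2) is a finite-horizon Markov decision problem whose actions are modes. The problem in (F3) is another one, in which the controller picks $b$ at $(h,s)$ and then $s'$ at $(h,s,a,b)$. For this second problem, average each summand over the mode given $(s,a)$. This is valid because the mode is independent of $(b,s')$ given $(s,a)$.

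Map a configuration to the set of all configurations with two properties:

- Their thresholds maximize the concave function in (3) for the current $P^\circ$.
- At every decision point of the two problems, their distributions are supported on the maximizers of the current policy's action values.

This set is nonempty and convex. The correspondence has a closed graph because the action values are continuous. Kakutani's theorem gives a fixed point, which satisfies (F1). A policy that is everywhere greedy for its own action values is optimal, by backward induction. This gives (F2) and (F3). ∎

### D.2 Key Lemmas

**Lemma D.1 (The score bounds the robust value).** *For every mode policy, all thresholds and every $\nu$,*
$$W_1^{\pi,\nu}(s_1)\ge\overline V_1(s_1)+\mathbb E\sum_h(g_h-2u_h)-3\rho H^2\kappa-2H^2/K,$$
*where the expectation is under the nominal kernel.*

*Proof.* Fix $(h,s,b)$ and a mode. Let $q$ be the mode's action distribution, and put
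$$\xi=\xi_h(s,q,b),\qquad\phi=\mathbb E[g_h-2u_h]-2H/K.$$
We claim that $\phi\le\min\{\xi,3\kappa\}$.

In the safe mode, Lemma C.3 gives $\phi\le-\xi_-$. In the other modes we use $|\overline Q_h-T_h|\le\kappa+u_h$. If $b$ is generous, then $g_h=\kappa$ and $\xi\ge\kappa-\mathbb Eu_h$. If it is not, then (3) gives $\mathbb Eg_h\le\xi\le3\kappa+\mathbb Eu_h$. The claim holds in each case.

Let $\phi_h(s)$ be the average of $\phi$ over the mode and $b$. In Lemma A.1, the term of step $h$ is at least $\tilde d_h\phi_h$. The measure $d_h-\tilde d_h$ is nonnegative and has mass at most $\rho H$. Hence $\tilde d_h\phi_h\ge d_h\phi_h-3\rho H\kappa$. Sum over $h$. ∎

Let $\theta^\star$ be the hypothesis obtained by rounding $\pi^\star$ to $\mathcal Q$ and rounding $W^\star$ down to multiples of $1/K$. Let $\mathcal E_k$ be the event that, in episode $k$,
$$V^{\theta^\star}\le\overline V\qquad\text{and}\qquad\mathbb E_{a\sim\pi_h^{\theta^\star}(s),\ s'\sim P_h(z)}\big[\zeta_h^{\theta^\star}\big]\ge0\quad\text{for all }(h,s,b).$$
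This event is determined before the episode starts.

**Lemma D.2 (The true hypothesis passes its test).** $\mathbb P(\mathcal E_k^c)\le5SDKe^{-\iota}$.

*Proof.* The first condition follows from Lemma C.1. For the second, write $V=V_{h+1}^{\theta^\star}$. The maximin property of $\pi^\star$ and the two roundings give, for every $b$,
$$\mathbb E_{a\sim\pi_h^{\theta^\star}(s)}\big[R_h(z)+\sigma(P_h(z),V)\big]\ge V_h^{\theta^\star}(s)-2H/K.$$
It remains to show that using $\eta^{\theta^\star}_h(z)$ in (3) loses at most $e_h(z)-2H/K$.

Write $x_t=P(V>t)$ and $\hat x_t=\widehat P(V>t)$. By (7), the loss is the integral of $|x_t-\rho|$ over a subset of $[0,H]$, so it is at most $H$. At a visited cell, $\rho$ lies between $x_t$ and $\hat x_t$ on that subset.

There are at most $S$ nonempty events $\{V>t\}$. By the Chernoff and Bernstein inequalities,
$$-\sqrt{2x_t\iota/n}\le\hat x_t-x_t\le\sqrt{2x_t\iota/n}+\iota/n$$
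for all cells, $n$ and $t$, except with probability $2SDKe^{-\iota}$. If $x_t\le\rho\le\hat x_t$, the upper inequality bounds $\rho-x_t$ directly. If $\hat x_t\le\rho\le x_t$, the lower one gives $(x_t-\rho)^2\le2x_t\iota/n$. In both cases $|x_t-\rho|\le\sqrt{2\rho\iota/n}+2\iota/n$. ∎

From now on we omit the superscript $\theta^\star$ on $d,\chi,\lambda,\zeta$. Let $\zeta_h^\circ(s)$ be the mean of $\zeta_h$ under $a\sim\pi_h^{\theta^\star}(s)$, $b\sim\nu_h^\circ(s)$ and $s'\sim P_h^\circ(z)$. Put
$$G=\sum_h(g_h+e_h),\qquad\Sigma=\sum_{h,s}d_h(s)\zeta_h^\circ(s),\qquad I=\sum_{h,s}d_h(s)\frac{\gamma\chi_h(s)}{\mu_h(s)+\gamma}.$$

**Lemma D.3 (The forecast score is large).** *On $\mathcal E_k$,*
$$\overline V_1(s_1)+\mathbb E^\circ G\ \ge\ V_1^{\theta^\star}(s_1)+\Sigma+7HI-\rho H\kappa-7\gamma H^2SA.$$

*Proof.* Since $\mathbb E^\circ\beta_h\le\gamma SA$, the maximum in (F2) is at most $\mathbb E^\circ G+7\gamma H^2SA$.

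We compare it with the following mode policy. The policy uses mode $\pi_h^{\theta^\star}(s)$ until it *switches*, and the safe mode afterwards. It switches after any step in which $b$ is generous. After any other step, it switches with probability $1-\widetilde P^\circ_h(s'|z)/P_h^\circ(s'|z)$.

Under the forecast, its occupancy before switching is $d_h$. So the $\beta$ terms contribute at least $7HI$. By (6), the scores after a switch sum to at least $-\kappa$. Charge this loss to the step at which the switch occurs.

Put $\Gamma_h=V_h^{\theta^\star}-\overline V_h\le0$. At a step before the switch, and given $z$, consider the forecast mean of
$$g_h+e_h-\kappa\mathbf 1\{\text{switch}\}+\mathbf 1\{\text{no switch}\}\,\Gamma_{h+1}(s')-\Gamma_h(s).$$
If $b$ is generous, this equals $e_h-\Gamma_h(s)\ge0=\zeta_h$. Otherwise, (F1) shows that $g_h$ has mean $R_h(z)+\widetilde P_h^\circ(z)\overline V_{h+1}-\overline V_h(s)$. The mean of the display is then
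$$R_h(z)+\widetilde P_h^\circ(z)V^{\theta^\star}_{h+1}+e_h(z)-V_h^{\theta^\star}(s)-\rho\kappa.$$
By (2) and (3), this is at least the forecast mean of $\zeta_h$ minus $\rho\kappa$.

Sum over $h$ against $d_h$. The $\Gamma$ terms telescope to $-\Gamma_1(s_1)$. So the comparison policy earns at least $\Gamma_1(s_1)+\Sigma+7HI-\rho H\kappa$. ∎

**Lemma D.4 (The forecasts pass the tests).** *With $\mathcal C=72H^3SA\iota/\gamma$,*
$$\mathbb E\sum_k(\mathbb E^\circ G-G)\le\mathcal C+2\gamma H^2K,\qquad\mathbb E\sum_k\mathbf 1_{\mathcal E_k}(\Sigma+7HI)\ge-\mathcal C-1.$$

*Proof.* For every hypothesis, $\lambda^\theta_h\le1/\gamma$ and $|\zeta^\theta_h|\le5H$. Therefore
$$|X^\theta|\le6H\sum_h\lambda^\theta_h\le6H^2/\gamma.\tag{12}$$
Also $|X^0|\le5H^2$. So every test has $|\epsilon Z^\theta|\le1/6$.

The true pair $(\nu^k,P)$ is a competitor in (F3). Hence the total weight is a supermartingale. Jensen's inequality and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give, for each test,
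$$\mathbb E\sum_k\big(Z^\theta-\epsilon(Z^\theta)^2\big)\le\epsilon^{-1}\log(|\Theta|+1)\le\mathcal C.\tag{13}$$
For the test $0$ we have $Z^0=\mathbb E^\circ G-G$ and $\epsilon(Z^0)^2\le2\gamma H^2$. This proves the first claim.

For $\theta^\star$, write $X,Z$ for its test and put $\Lambda=\gamma H\sum_h\lambda_h^2$. By (12) and Cauchy–Schwarz, $X^2\le36H^2\Lambda/\gamma$. Hence $\epsilon Z^2\le\Lambda+\mathbb E^\circ\Lambda$, and
$$Z-\epsilon Z^2\ge\sum_h\lambda_h\zeta_h-\mathbb E^\circ\sum_h\lambda_h\zeta_h-2\,\mathbb E^\circ\Lambda.$$

At each state, $\pi_h(a|s)\lambda_h(s,a)$ is a nonnegative multiple of $\pi_h^{\theta^\star}(a|s)$. So on $\mathcal E_k$ the first sum has nonnegative mean under $\mathbb E_k$. The two forecast terms satisfy
$$\mathbb E^\circ\sum_h\lambda_h\zeta_h=\sum_{h,s}\frac{\mu_h(s)\,d_h(s)}{\mu_h(s)+\gamma\chi_h(s)}\,\zeta_h^\circ(s)\le\Sigma+5HI,$$
$$\mathbb E^\circ\Lambda\le\gamma H\sum_{h,s}\frac{\mu_h(s)\,d_h(s)^2\,\chi_h(s)}{(\mu_h(s)+\gamma\chi_h(s))^2}\le HI.$$
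Thus $\mathbb E_k[Z-\epsilon Z^2]\ge-(\Sigma+7HI)$ on $\mathcal E_k$.

Off this event, $|Z-\epsilon Z^2|\le14H^2K$. By Lemma D.2, those episodes contribute at most $1$ in expectation. Now (13) gives the second claim. ∎

### D.3 Proof of Theorem 5.2

The theorem is trivial if $K<H$. So assume $K\ge H$, and set $\gamma=\sqrt{H/K}$.

**Step 1: the bound involving $B$.** Suppose that $\rho HK\ge SAB$. Run Algorithm 2 with $\tau=(12H)^{-1}\sqrt{SAB/(\rho HK)}$. By Proposition 2.2 and Lemmas D.1 and D.3, on $\mathcal E_k$ the regret of episode $k$ is at most
$$(\mathbb E^\circ G-\mathbb E_kG)-(\Sigma+7HI)+\mathbb E_k\sum_h(e_h+2u_h)+4\rho H^2\kappa+7\gamma H^2SA+\frac{3H^2}K.$$
Off $\mathcal E_k$, the regret is at most $H$ and $|\mathbb E^\circ G-\mathbb E_kG|\le10H^2$. By Lemma D.2, those episodes contribute $O(1)$.

Since $n\ge N/2$, summing over the visits to each cell and applying Cauchy–Schwarz gives
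$$\sum_{k,h}e_h^k(z_h^k)\lesssim\sqrt{\rho H^4SABK\iota}+HD\iota^2.$$
Together with Lemmas C.2 and D.4, this yields
$$\mathbb E[\mathrm{Regret}(K)]\lesssim\frac{H^3SA\iota}\gamma+\gamma H^2SAK+\rho\tau H^4K+\frac{D\iota^3}\tau+\sqrt{\rho H^4SABK\iota}.$$
With our choices of $\gamma$ and $\tau$, the right side is $\widetilde O\big(\sqrt{H^5S^2A^2K}+\sqrt{\rho H^5SABK}\big)$.

**Step 2: the bound free of $B$.** Run Algorithm 2 on the nominal game, that is, with radius $0$. Make the following changes:

- Set $\overline V\equiv0$, remove the safe mode, and declare no action generous.
- Set every threshold, including each $\eta^\theta$, to $H$, and set $e_h=2H/K$.

Then $g_h=R_h$, so the expected total score equals the nominal value. This replaces Lemma D.1.

Define $\theta^\star$ by rounding the nominal Nash policy and value. The inequality for $\zeta^{\theta^\star}$ in $\mathcal E_k$ then always holds. The comparison policy of Lemma D.3 never switches, so the condition $\Gamma_h\le0$ is not needed. Lemma D.4 is unchanged. The calculation of Step 1 therefore bounds the nominal regret by $\widetilde O(\sqrt{H^5S^2A^2K})$. The tests of this variant depend on $b$ only through the reward, so the opponent's actions may be hidden.

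For every pair of policies, the nominal value exceeds the robust value by an amount in $[0,\rho H^2]$. So the robust regret is at most the nominal regret plus $\rho H^2K$.

**Step 3: combining the bounds.** If $\rho HK<SAB$, then $\rho H^2K\le\sqrt{\rho H^5SABK}$, and Step 2 alone proves the theorem. Otherwise, use whichever of the two algorithms has the smaller bound. ∎
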